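# Worst-Case Examples for the Fleischer–Iwata Algorithms for Submodular Function Minimization and Submodular Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Fleischer and Iwata gave push-relabel algorithms for submodular function minimization and submodular flow that make $O(n^5)$ calls to a subroutine of Schrijver. They also gave a scaling algorithm that finds optimal prices for minimum cost submodular flow with $O(n^5\log(nU))$ exchanges. We show that all three bounds are attained.

For the push-relabel algorithms we construct a function, a starting ordering and a scanning order that force $\Omega(n^5)$ calls, provided that ties between vertices of equal label go to the vertex that is later in the scanning order. The bound holds for every way of selecting among extreme bases and every way of reducing the convex combination. The calls cost $\Omega(n^7)$ evaluations if function values are not cached between calls. For the scaling algorithm, a weighted path forces $\Omega(n^5\log(nU))$ exchanges for arbitrarily large $U$, under a simple permitted rule for choosing exchanges and paths, and again for every way of reducing the convex combination.

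## 1. Introduction

Let $V$ be a set of $n$ elements. A function $f:2^V\to\mathbf R$ is *submodular* if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq V$. The first combinatorial polynomial-time algorithms for submodular function minimization (SFM) are due to Schrijver [12] and to Iwata, Fleischer and Fujishige [8].

Fleischer and Iwata [6, 7] placed Schrijver's subroutine Reduce-Interval inside a push-relabel method. Their analysis multiplies four bounds: $O(n^3)$ pushes, $n$ interval sizes per push, $n$ extreme bases per size, and $O(n^2)$ evaluations per call. In [6] they obtain the same bound for submodular flow. They also extend the scaling method of [8] to minimum cost submodular flow, with $O(n^5)$ exchanges in each of $O(\log(nU))$ phases, where $U$ bounds the input numbers.

Such products can be loose. Vygen [13] removed a factor of $n$ from the bound for Schrijver's algorithm without changing the algorithm. One might also hope to gain by pruning the convex combination carefully, since the analysis makes no use of that freedom.

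Faster algorithms have since been found by other methods [5, 9, 10, 11], but the known lower bounds are far too small to decide these questions. Deterministic SFM needs $\Omega(n\log n)$ evaluations [1], and algorithms that see only greedy bases need $\Omega(n)$ of them [2]. We know of no published example that attains any of the three bounds of [6].

The closest earlier work is on ordinary networks, where Cheriyan and Maheshwari [3] gave tight examples for push-relabel algorithms. We borrow two ideas from that setting. One is to saturate a complete bipartite graph in alternating directions, as Zadeh [14] does. The other is to split an excess among many vertices so that each must make its own nonsaturating push, as in [3].

### Our Contributions

First, we show that the push-relabel algorithm for SFM makes $\Theta(n^5)$ calls to Reduce-Interval in the worst case (Theorem 3.8). We fix the starting ordering and the scanning order, and use the scanning order to break ties between vertices of equal label. All choices concerning the convex combination are left to the algorithm, which may make them with full knowledge of $f$. This is the main difficulty, because we cannot know which extreme bases are present. We instead show that the current base forces *every* available representation to contain $\Omega(n)$ orderings with long intervals.

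Next, we deduce the same bound, under the same conventions, for the push-relabel algorithm for submodular flow (Theorem 4.1).

Finally, we show by a different example that the weakly polynomial algorithm for minimum cost submodular flow can make $\Omega(n^5\log(nU))$ exchanges (Theorem 5.3). Here we prescribe the choice of exchanges and augmenting paths, which [6] leaves open.

These are lower bounds for the algorithms, not for the problems. Our counts of calls and exchanges do not depend on how $f$ is accessed. Our counts of evaluations assume, as the analysis in [6] does, that each call or exchange evaluates the sets it needs. We do not bound the arithmetic cost of a single reduction.

## 2. Preliminaries

We write $x(X)=\sum_{v\in X}x(v)$, $\chi_v$ for a unit vector, and $\mathbf 1[\cdot]$ for an indicator. For a linear ordering $L$ of $V$, $u\prec v$ means that $u$ precedes $v$. The greedy algorithm [4] generates from $L$ the extreme base $y_L$ with
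$$y_L(v)=f(\{u: u\preceq v\})-f(\{u:u\prec v\}).$$
By submodularity, $y_L(v)$ does not increase when the set of predecessors of $v$ grows.

Both examples have the following standard form. Fix an ordering $L_0$, a vector $x_0$ with $x_0(V)=0$, and a list of nonempty sets $S\subseteq V$, called *edges*, with weights $w(S)>0$. Let $e_L(S)$ be the last vertex of $S$ in $L$, and put
$$f(X)=x_0(X)+\sum_S w(S)\bigl(\mathbf 1[e_{L_0}(S)\in X]-\mathbf 1[S\subseteq X]\bigr).\tag{2.1}$$

**Lemma 2.1:** *The function $f$ is submodular, $f(\emptyset)=f(V)=0$, and*
$$y_L=x_0+\sum_S w(S)\bigl(\chi_{e_{L_0}(S)}-\chi_{e_L(S)}\bigr).\tag{2.2}$$
*If every pair of vertices is an edge, then $y_L(X)=f(X)$ holds exactly for the prefixes $X$ of $L$.*

*Proof.* The function $-\mathbf 1[S\subseteq X]$ is submodular, and its greedy vector is $-\chi_{e_L(S)}$. The other terms of (2.1) are modular. This gives (2.2). The difference $f(X)-y_L(X)$ is the total weight of the edges $S\not\subseteq X$ with $e_L(S)\in X$. There is no such edge if $X$ is a prefix, and there is such a pair otherwise. ■

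The algorithms maintain a base $x=\sum_i\lambda_i y_{L_i}$ as a convex combination. We call the $L_i$ with $\lambda_i>0$ the *current* orderings. We regard $\lambda$ as a probability distribution and write $\Pr$ for it, so that $x$ is the expectation of $y_L$.

A *reduction* replaces $\lambda$ by any distribution on the current orderings that represents the same $x$ and has support of size at most $n$. Every new ordering is made from a current one, its *parent*. Thus a current ordering has an *ancestor* at every earlier time, which may be the ordering itself.

## 3. Submodular Function Minimization

### 3.1. The Algorithm

Every pair will be an edge of our instance. By Lemma 2.1, the partial order that [6] associates with $y_L$ is then $L$ itself, and the algorithm reads as follows.

It starts from $x=y_{L_0}$ and labels $d\equiv0$, and it fixes a *scanning order* $<$ on $V$. A vertex $s$ is *active* if $x(s)>0$ and $d(s)<n$. The algorithm selects an active vertex $s$ of highest label. **We break ties in favor of the largest vertex under $<$.**

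The algorithm runs through the vertices $t$ in increasing order and performs Push$(s,t)$ if $d(s)=d(t)+1$ and $s\prec t$ in some current ordering. It pauses the scan when $x(s)=0$, and resumes it there when $s$ is next selected. On completing the scan, it raises $d(s)$ by one.

Push$(s,t)$ repeatedly takes a current ordering $L$ whose *interval* $[s,t]=\{u:s\preceq u\preceq t\}$ is largest, and *calls* Reduce-Interval on it. For $u\in[s,t]\setminus\{s\}$, the *child* $L^u$ is obtained by letting $u$ *jump* to the position just before $s$. The call finds $\mu>0$ and convex coefficients $\kappa_u$ with
$$\sum_u\kappa_u y_{L^u}=y_L+\mu(\chi_t-\chi_s).\tag{3.1}$$
If $L$ has coefficient $\lambda$, the amount $\min\{x(s),\lambda\mu\}$ is moved from $s$ to $t$ by replacing all or part of $L$ with its children. A reduction follows. The push is *saturating* if it ends with $t\prec s$ in all current orderings. Otherwise it ends with $x(s)=0$.

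We use the following facts from [6, Section 3]. The algorithm terminates after $O(n^5)$ calls, and a push makes at most $n^2$ calls. No push is applicable to a vertex that the scan has already passed. The labels are *valid*: if $u\prec v$ in a current ordering, then $d(u)\le d(v)+1$.

After a relabel, $s$ is the only active vertex of highest label, unless $d(s)=n$. So a selected vertex keeps working until it is inactive. We call this period a *turn* of $s$, and call $s$ the *pusher*. Four observations will be used throughout.

- **(A)** A nonnegative coordinate of $x$ stays nonnegative, and the *total excess* $\sum_v\max\{x(v),0\}$ never increases.
- **(B)** A child agrees with its parent on the positions before $s$ and after $t$. If $u\ne t$, the interval of $L^u$ is that of $L$ with $u$ removed.
- **(C)** Every vertex in the interval has label $d(s)$ or $d(s)-1$. This follows from validity.
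- **(D)** Suppose that $s$ has label at most $k-2$ and then takes a turn. Up to and including the moment its label becomes $k$, it precedes every other vertex of label at least $k$ in all current orderings. This holds before the turn by validity, and by (C) no such vertex can jump over $s$.

### 3.2. The Instance

Let $n\ge330$, and put
$$m=\lfloor n/110\rfloor,\qquad \ell=2m+2,\qquad M=n-9m-3.$$
Then $M\ge100m$ and $n-M\le M/10$. The ground set consists of:

- a set $Z=\{z_0,\dots,z_{M-1}\}$;
- a *ladder* $c_0,\dots,c_\ell$;
- *hubs* $h_1,\dots,h_m$;
- two *groups* $G_0$ and $G_1$.

Each group is a sequence $p_1,\dots,p_m,q_1,\dots,q_{2m}$, made of the two *chains* $P=(p_i)$ and $Q=(q_i)$. We write $G_r$ for $G_{r\bmod2}$. The starting ordering is
$$L_0=(z_1,\dots,z_{M-1},\;z_0,\;h_m,\dots,h_2,\;G_0,\;h_1,\;G_1,\;c_\ell,\dots,c_1,c_0).$$
The scanning order is obtained from $L_0$ by moving $z_1,\dots,z_{M-1}$ to the end.

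Put $K=n^4$, $a_k=K^{4m+4-k}$ for $1\le k\le\ell+1$, and $\varepsilon=1/(K^2a_1)$. The edges are as follows, where $1\le r\le m$ and $1\le k\le\ell$.

| Edge | Vertices | Weight |
|---|---|---|
| class edge | $Z$ | $M$ |
| rung | $\{c_k,c_{k-1}\}$ | $3a_k$ |
| link | two consecutive vertices of a chain | $K^{2m}$ |
| gift | $\{h_r,v\}$, $v\in G_r$ | $K^{2r-1}$ |
| barrier | $\{v,c_{2r-1},c_{2r}\}$, $v\in G_r$ | $K^{2r}$ |
| top barrier | $\{h_r,c_{\ell-1},c_\ell\}$ | $K^{2m}$ |
| unit edge | $\{u,v\}$, $u\in G_0$, $v\in G_1$ | $1$ |
| unit edge | $\{v,c_{2r-1}\}$, $v\in G_r$ | $1$ |
| faint edge | every pair | $\varepsilon$ |

Set $x_0(z_i)=1$ for $i\ge1$, $x_0(z_0)=1-M$, $x_0(c_k)=2a_k$, and $x_0(h_r)=nK^{2r-1}$. Let $x_0$ vanish on the groups, and choose $x_0(c_0)$ so that $x_0(V)=0$. Define $f$ by (2.1).

The set $Z$ forces at least $M$ current orderings. The ladder carries excess down to $c_0$. Hub $h_r$ gives $G_r$ enough excess to climb past the other group, one vertex at a time. Each climbing vertex leaves some excess at every vertex that it passes. To discharge this excess, the two chains of the passed group must cross each other in $\Omega(n)$ orderings.

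### 3.3. Classes and the Ladder

The *class* of an ordering is its last vertex of $Z$. A class is *simple*, at a time between calls, if it contains exactly one current ordering.

**Lemma 3.1:** *The first turns are those of $z_{M-1},\dots,z_1$. From then on, $Z$ is a prefix of every current ordering, $x$ vanishes on $Z$, and children have the class of their parent. Every class has probability between $0.99/M$ and $1.01/M$, and at most $M/10$ classes are not simple.*

*Proof.* The vertices $z_{M-1},\dots,z_1$ are active and largest. While $Z$ is a prefix of all current orderings, $x(Z)=f(Z)=0$, so $x(z_0)\le0$ by (A). By (2.2),
$$\bigl|\,y_L(z)-1+M\cdot\mathbf 1[L\text{ has class }z]\,\bigr|\le n\varepsilon\qquad(z\in Z).\tag{3.2}$$
Hence some current ordering has class $z_0$. So each $z_i$ is relabeled to 1 and makes a nonsaturating push to $z_0$, the first vertex of its scan. By (B), $Z$ remains a prefix.

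After these turns $x$ vanishes on $Z$. Later pushers follow $Z$, so they neither change this prefix nor send excess into it. Taking expectations in (3.2) gives the probabilities. All $M$ classes are nonempty and there are at most $n$ current orderings, so at most $n-M\le M/10$ classes are not simple. ■

Thus the classes that are not simple at a given time have total probability at most $0.11$, both then and later. The ordering in a simple class has coefficient at least $1/(2n)$.

Since $x(V)=x(Z)=0$, (A) gives $x(c_0)\le0$. So $d(c_0)=0$ throughout. Let $D_k$ be the event $c_k\prec c_{k-1}$.

**Lemma 3.2:** *From some time before the first selection of a hub or group vertex until the end, $d(c_k)=k$ and $0.33\le\Pr(D_k)\le0.34$ for $1\le k\le\ell$.*

*Proof.* The edges at $c_k$ other than rungs have total weight at most $nK^{2m}\le a_{\ell+1}$. So (2.2) gives
$$\bigl|\,x(c_k)-a_k(3\Pr(D_k)-1)\,\bigr|\le4a_{k+1}.\tag{3.3}$$
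As $x(c_k)\ge0$, we always have $\Pr(D_k)>0$. By validity and induction, $d(c_k)\le k$ always holds.

We show inductively that the turns in $Z$ are followed by stages $k=1,\dots,\ell$ with the following properties. In stage $k$ only $c_1,\dots,c_k$ push, so only the suffix $\{c_0,\dots,c_k\}$ is rearranged. The stage ends with $d(c_j)=j$ and $x(c_j)=0$ for $1\le j\le k$.

At the end of such a stage the total excess is at most $3a_{k+1}$. By (A), $0\le x(c_k)\le3a_{k+1}$ from then on. Then (3.3) gives $|3\Pr(D_k)-1|\le7/K$, which is the required estimate.

Stage $k$ begins with a turn of $c_k$, the largest active vertex. We claim that this turn reaches label $k$. This is clear for $k=1$. For $k\ge2$, while $d(c_k)\le k-1$, every current ordering satisfies one of two conditions: $c_k\prec c_{k-1}$, or $c_{k-1}$ precedes both $c_k$ and $c_{k-2}$.

Indeed, the first condition holds at the start of the turn, and children inherit the second by (B). A child loses the first only when $c_{k-1}$ jumps. By (C) the target of the push is then $c_{k-2}$, so the child satisfies the second.

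Therefore $\Pr(D_k)\ge1-\Pr(D_{k-1})\ge0.66$, and $x(c_k)>0$ by (3.3). This proves the claim. After this turn $c_1,\dots,c_k$ have positive labels, so they are emptied before any vertex of label 0 is selected. This completes the stage. ■

### 3.4. Rounds

From now on we consider the execution after these stages. Hubs that have not been selected are active and have label 0, so they are first selected in the order $h_1,h_2,\dots$. *Round $r$* lasts from the first selection of $h_r$ to that of $h_{r+1}$, or to the end if $r=m$.

By (B), the set $Z\cup\{h_{r+1},\dots,h_m\}$ is a prefix of all current orderings until round $r$ ends. Likewise $G_0$ is untouched, and keeps label 0, until round 1 ends.

An ordering is *$r$-regular* if each chain of $G_r$ appears in its original order and no vertex of $G_r$ follows both $c_{2r-1}$ and $c_{2r}$. It is *$r$-full* if all of $G_r$ precedes $c_{2r-1}$.

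**Lemma 3.3:** *Let $1\le r\le m$. In all rounds up to round $r+1$,*
$$\Pr(\text{not }r\text{-regular})\le3/n^2,\qquad\Pr(r\text{-full})\ge0.32,$$
*and the vertices of $G_r$ have labels at most $2r$. Hubs always have labels at most $\ell$.*

*Proof.* Let $v\in G_r$, and let $X$ be the initial segment of its chain that ends at $v$. We estimate $y_L(X)$ from (2.2).

Links inside $X$ contribute zero. So do the gifts of hubs $h_i$ with $i\ge r+2$, since these hubs precede $X$. The other gifts, the unit edges and the faint edges contribute at most $3nK^{2r-1}$ in total. The barriers and the link leaving $X$ contribute at most zero. They contribute at most $-K^{2r}$ if $v$ follows its successor in the chain, or follows both $c_{2r-1}$ and $c_{2r}$.

Since $x(X)\ge0$, this last event has probability at most $3n/K$. Summing over $v$ gives the first inequality. An $r$-regular ordering in $D_{2r}$ is $r$-full, which gives the second. Validity now yields $d(v)\le d(c_{2r-1})+1=2r$.

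In the same way, a hub is last in its top barrier with probability at most $2n/K<\Pr(D_\ell)$. So it precedes $c_{\ell-1}$ in some current ordering, and its label is at most $\ell$. ■

Call a turn a *climb* if it contains a relabel.

**Lemma 3.4:** *Round $r$ begins with a climb of $h_r$ to label $\ell$. The other climbs of the round are those of the vertices of $G_r$, one each, in decreasing order, from label $\max\{0,2r-4\}$ to label $2r$.*

*Proof.* We use induction on $r$. While $d(h_r)<\ell$, the hub precedes $c_\ell$ by (D). Hence $y_L(h_r)\ge(n-3m)K^{2r-1}-1>0$ in all current orderings, and the turn reaches label $\ell$. From then on all group vertices precede $h_r$, by validity.

By Lemmas 3.2 and 3.3 and the induction hypothesis, only vertices of $G_r$ can be relabeled in the rest of the round, and not beyond $2r$. They start with the common label $\max\{0,2r-4\}\le2r-2$.

Let $v\in G_r$, and suppose that the larger vertices of $G_r$ have climbed to $2r$, while the others have not been selected in this round. The successor of $v$ in its chain, if any, and all $c_{2i}$ with $i\ge r$ have labels at least $2r$. By (D) they follow $v$ until $d(v)=2r$. Until then, all current orderings satisfy
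$$y_L(v)\ge K^{2r-1}-\sum_{1\le i<r}K^{2i}-n>0.$$
So $v$ is active. By the tie-breaking rule, it is selected before the smaller vertices of $G_r$ and before $h_{r+1}$. Its turn cannot end below label $2r$. ■

### 3.5. Saturating Pushes

For the next three lemmas, fix $1\le r\le m-1$. Write $k=2r$, $c=c_{k-1}$, and $G=G_r=P\cup Q$.

By Lemma 3.4, the following holds in rounds $r$ and $r+1$ for the vertices outside $Z$ other than the pusher. The only one of label $k-1$ is $c$, and those of label $k$ lie in $G\cup\{c_k\}$.

**Lemma 3.5:** *During its climb in round $r+1$, each $s\in G_{r+1}$ makes a saturating push to every $t\in G$, and this push moves at least $1/(2n)$.*

*Proof.* Call an ordering *early* if $c$ precedes some vertex of label at most $k-2$. Then $\Pr(\text{early})\ge\Pr(D_{k-1})\ge0.33$.

*Ancestors of early orderings are early.* A relabel cannot make an ordering early. A call could do so only if $c$ jumps over a vertex of label at most $k-2$. By (C), the target of that push then has label at most $k-2$. It follows $c$ in the parent, so the parent was already early.

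*The tail.* In an early ordering, the vertices of label at least $k$ form a suffix, which we call the *tail*. Indeed, by validity they follow all vertices of label at most $k-2$, and hence they follow $c$. They also follow $Z$ and, by (D), any climbing vertex of label $k-1$.

By (D), a vertex that is relabeled to $k$ enters the tail at its front. Pushes from labels below $k$ do not involve the tail. Pushes from label $k$ have target $c$, so they make no call on an early ordering. Thus only pushes from labels above $k$ rearrange the tail.

From the first climb of a vertex of $G$ in round $r$ to the end of that round, no vertex of label above $k$ is active. The vertices of $G$ climb in decreasing order. So, when round $r$ ends,

$(*)$ the tail of every early current ordering begins with $G$ in increasing order.

*Each turn of round $r+1$ preserves $(*)$.* Consider first a turn that is not a climb. If the pusher has label above $k$, it follows $G$ in the tail, and (B) applies. Otherwise the tail is not rearranged.

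Now consider a climb of a vertex $s$. It goes from label at most $k-2$ to label at least $k+2$, so its pushes at label $k+1$ are saturating. When $s$ reaches label $k+1$, it stands immediately before $G$ in every early ordering. Its scan meets the vertices of $G$ in increasing order, and meets them before $c_k$.

By induction on $t\in G$, at the start of Push$(s,t)$ the vertex $s$ immediately precedes $t$ in every early ordering. The only child of such an ordering interchanges the two. After the last of these pushes $s$ follows $G$, and $(*)$ holds for the rest of the turn.

*The amount.* At the start of Push$(s,t)$, some simple class consists of an early ordering, because $0.33>0.11$. Until it is called, this ordering remains alone in its class and keeps a coefficient of at least $1/(2n)$. It must be called, since the push is saturating. The unit edge $\{s,t\}$ gives $\mu\ge1$ in this call. As $x(s)$ stays positive, the call moves at least $1/(2n)$. ■

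### 3.6. Nonsaturating Pushes

After each climb in Lemma 3.5, every vertex of $G$ has excess at least $1/(2n)$. By Lemma 3.3, the next turn of such a vertex is a single nonsaturating push to $c$. This push activates no vertex of label $k$ or more. So, once the first vertex of $G$ is selected, the algorithm pushes to $c$ from
$$q_{2m},\dots,q_1,\;p_m,\dots,p_1$$
consecutively. We call this sequence a *sweep*. It is completed before the next climb, which starts at a lower label. By (C), all intervals in a sweep lie in $G\cup\{c_k,c\}$.

**Lemma 3.6:** *In a sweep, at the end of Push$(v,c)$, every current interval $[v,c]$ has size at most $m+2$ if $v\in P$, and at most $2m+2$ if $v\in Q$.*

*Proof.* Consider a call on an ordering $L$ whose interval meets the chain of $G$ that does not contain $v$. Let $u$ be the first vertex of that chain in the interval.

In $L^u$, the vertex $u$ jumps only over vertices of the chain of $v$, and possibly over $c_k$. Apart from faint edges, the only edge containing $u$ and such a vertex is the barrier $\{u,c,c_k\}$. The vertex $u$ is not last in this barrier, since $u\prec c$. Hence
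$$y_{L^u}(u)\le y_L(u)+n\varepsilon.$$
The unit edge $\{u,c\}$ gives $y_{L^c}(u)\le y_L(u)-1$. In every other child the value at $u$ is at most $y_L(u)$. Coordinate $u$ of (3.1) therefore gives $\kappa_c\le n\varepsilon$.

Only the child $L^c$ changes coordinate $c$. It does so by at most the total weight of all edges, which is at most $4a_1$. Thus
$$\mu\le4n\varepsilon a_1=4/n^7.$$

The push makes at most $n^2$ calls, so calls of this kind move at most $4/n^5<1/(2n)$ in total. Some call must therefore have an interval that contains only $c$, vertices of the chain of $v$, and possibly $c_k$. That interval was a largest one at the time, and by (B) intervals do not grow during a push. ■

The push from $q_1$ thus brings almost all of $P$ in front of $Q$ in many orderings. The vertices of $P$ must then move back across $Q$, one position per call.

**Lemma 3.7:** *In every sweep and for every $i\le m-1$, Push$(p_i,c)$ makes at least $mM/5$ calls with intervals of size at least $m+3$.*

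*Proof.* Let $\tau$ be the time at which Push$(q_1,c)$ ends. At the end of Push$(p_i,c)$, the $r$-full orderings have probability at least $0.32$. The classes that were not simple at time $\tau$ have total probability at most $0.11$. So at least $0.21M/1.01\ge M/5$ classes were simple at time $\tau$ and now contain an $r$-full ordering. Fix such an ordering in each of these classes.

All pushes since $\tau$ have target $c$. By (B), a vertex that follows $c$ in a parent follows $c$ in each child. So the ancestors of the fixed ordering, back to time $\tau$, are all $r$-full.

The ancestor at time $\tau$ has coefficient at least $1/(2n)>3/n^2$, so it is also $r$-regular. Its interval $[q_1,c]$ therefore contains the $2m+1$ vertices of $Q\cup\{c\}$. By Lemma 3.6, the interval contains at most one vertex of $P$. Since $P$ is in order and precedes $c$, this vertex can only be $p_m$.

Thus at time $\tau$ the vertex $p_i$ precedes $Q$ and $p_{i+1},\dots,p_m$. By (B), the pushes from $p_m,\dots,p_{i+1}$ leave the prefix ending at $p_i$ unchanged. So the ancestor at the start of Push$(p_i,c)$ has $|[p_i,c]|\ge2m+2$.

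At the end of the push the size is at most $m+2$, by Lemma 3.6. The vertex $c$ never jumps along this line of ancestors, so each call on it lowers the size by exactly one. Hence the line contains calls of all the sizes $2m+2,\dots,m+3$. Calls in different classes are distinct. ■

**Theorem 3.8:** *For every $n\ge330$ there are an integer-valued submodular function on $n$ elements with values of $O(n\log n)$ bits, a starting ordering, and a scanning order with the following property. Suppose that ties between active vertices of highest label go to the largest vertex. Then the push-relabel algorithm makes $\Theta(n^5)$ calls to Reduce-Interval, for every choice among orderings with largest interval and every choice of reductions. If values are not cached between calls, it makes $\Theta(n^7)$ evaluations.*

*Proof.* Take $f/\varepsilon$. This function is integer-valued with values of the stated size, and positive scaling does not affect the algorithm.

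There are $m-1$ values of $r$, there are $3m$ sweeps for each, and Lemma 3.7 applies to $m-1$ pushes in each sweep. Since $M\ge100m$, at least
$$(m-1)\cdot3m\cdot(m-1)\cdot\frac{mM}{5}\ \ge\ 60\,m^3(m-1)^2=\Omega(n^5)$$
calls have intervals of size at least $m+3$.

In a call with an interval of size $j$, the children have $\binom j2$ distinct prefixes that are not prefixes of the parent. The greedy algorithm evaluates $f$ on each of them. This gives $\Omega(n^7)$ evaluations. The upper bounds are those of [6]. ■

The same executions contain $\Omega(n^2)$ relabels, $\Omega(n^3)$ saturating pushes and $\Omega(n^3)$ nonsaturating pushes. So these counts from [6] are tight simultaneously. The labels in use always form an interval starting at 0, so the gap heuristic for push-relabel algorithms never applies.

## 4. Feasible Submodular Flow

Let $(V,E)$ be a directed graph with capacity bounds, and let $f$ be submodular with $f(\emptyset)=f(V)=0$. A *submodular flow* is a flow $\varphi$ within the bounds whose boundary $\partial\varphi$ is a base of $f$.

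The feasibility algorithm of [6, Section 4] is the algorithm of Section 3.1, with excess $x-\partial\varphi$ and with additional pushes along residual arcs of $E$. Its version for maximizing the flow on an arc $(s^*,t^*)$ starts with $d(s^*)=n$ and allows labels up to $2n$.

**Theorem 4.1:** *With the orders and the tie-breaking rule of Theorem 3.8, there are feasible instances on which the push-relabel algorithms for feasible and maximum submodular flow make $\Theta(n^5)$ calls, for every choice among orderings with largest interval and every choice of reductions. Without caching, they make $\Theta(n^7)$ evaluations.*

*Proof.* Take the function of Theorem 3.8 and $E=\emptyset$. The feasibility algorithm then performs the operations analyzed in Section 3. No label exceeds $\ell<n$, so it ends with $x\le0$. Since $x(V)=0$, this means $x=0$, and the instance is feasible.

For maximization, add two vertices $s^*,t^*$ on which $f$ does not depend, joined by an arc with both bounds zero. In the partial order of every extreme base, they are incomparable with all other vertices. They are never active and lie in no interval of a push, so the execution is as before. Allowing two more orderings in a reduction is harmless, since $n+2-M\le M/10$ for large $n$. The upper bounds are again those of [6]. ■

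## 5. Minimum Cost Submodular Flow

### 5.1. The Scaling Algorithm

Our instance again has $E=\emptyset$. The prices then stay zero and there is a single level set. The algorithm of [6, Section 5.2] takes the following form, which is a version of the scaling method of [8].

Besides $x$, it keeps a flow $\psi$ on the complete graph with $|\psi|\le\delta$. We write $\psi$ as a net flow, so that $\psi(u,v)=-\psi(v,u)$ and $\partial\psi(u)=\sum_v\psi(u,v)$. Put $z=x-\partial\psi$. A vertex is a *source* if $z(v)\ge\delta$ and a *sink* if $z(v)\le-\delta$. An arc $(u,v)$ is *open* if $\psi(u,v)\le0$, and *closed* otherwise.

A *search* maintains the set $R$ of vertices reachable from the sources by open arcs. If $R$ contains no sink, it takes an index $i$ and an *active pair*: vertices $u\in R$ and $v\notin R$ with $u$ immediately before $v$ in $L_i$. It then performs a *double-exchange*, as follows.

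1. It evaluates $f$ to find the increase $\sigma$ of $y_{L_i}(v)$ caused by interchanging $u$ and $v$. It puts $\alpha=\min\{\delta,\lambda_i\sigma\}$.
2. If $\alpha<\lambda_i\sigma$, it lowers $\lambda_i$ to $\alpha/\sigma$ and gives the remaining weight to a copy of $L_i$ with a new index.
3. It interchanges $u$ and $v$ in $L_i$ and lowers $\psi(u,v)$ by $\alpha$.

This leaves $z$ unchanged. Once exchanges have brought a sink into $R$, the search may stop at once or continue while active pairs remain. Our proof covers both versions. The bases are then reduced to an affinely independent set, and $\delta$ is sent along a simple open path from a source to a sink.

A *phase* ends when there is no source or no sink, or when a search runs out of active pairs without reaching a sink. Then $\delta$ is halved and $\psi$ is truncated to the new bounds. (Halving $\psi$ has the same effect in our example.) The algorithm starts with $\psi=0$ and $\delta=U:=\max_v f(\{v\})$, and it runs until $\delta<1/n^2$. By [6, Theorems 5.8 and 5.9], it makes $O(n^5\log(nU))$ double-exchanges.

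We make the remaining choices by the following rule.

**Rule.** *Begin the exchanges of a search with an index of largest coefficient. Keep an index as long as its ordering has an active pair, and then return to an index of largest coefficient among those that have one. Augment to the smallest sink in $R$.*

A period during which one index is kept is a *stint*. The active pairs within a stint, and the reductions, may be chosen arbitrarily.

### 5.2. The Instance

Let $n$ be odd, $V=\{1,\dots,n\}$, $V_j=\{1,\dots,j\}$ and $\nu=(n+1)/2$. Let $\Delta\ge1$ be a power of two, and let $N$ be the least power of two with $N\ge7n^3$. Put
$$W=\Delta(N-n+3)/2\ge3n^3\Delta.$$

Take $L_0=(1,\dots,n)$ and $x_0(j)=\Delta(n+1-2j)$. For $1\le j<n$, *edge $j$* is $\{j,j+1\}$. It is *light*, with weight $w_j=W$, if $j$ is even and $j<\nu$. Otherwise it is *heavy*, with weight $w_j=2W$.

Define $f$ by (2.1). It is integer-valued, and $U=f(\{2\})=N\Delta$. Note that $x_0$ is the boundary of the flow that has value $\Delta$ on every arc $(u,v)$ with $u<v$. Hence
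$$x_0(X)\le\Delta|X|(n-|X|),\quad\text{with equality for }X=V_j.\tag{5.1}$$

The instance is feasible, that is, $f\ge0$. For $X=V_j$ this follows from (5.1). Every other nonempty set contains some $j+1$ but not $j$, and so has $f(X)\ge W-\Delta n^2/4>0$.

### 5.3. The Scaling Phases

Call the state *saturated* if $z=0$ and $\psi(u,v)=\delta$ for all $u<v$.

**Lemma 5.1:** *No double-exchange occurs while $\delta\ge\Delta$, and the phase with $\delta=\Delta$ ends in a saturated state.*

*Proof.* Until the first exchange, $x=x_0$ and $\psi$ takes values in $\{0,\pm\delta\}$. Suppose that there are a source and a sink, but that $R$ contains no sink. Put $a=|R|$ and $b=n-a$. Every arc leaving $R$ carries $\delta$, so (5.1) gives $z(R)\le(\Delta-\delta)ab$.

There is no sink in $R$, there is no source outside $R$, and $z(V)=0$. Hence $z(R)>-\delta\min\{a,b\}$. If $\delta\ge2\Delta$, the two inequalities force $\max\{a,b\}<2$, which is impossible for $n\ge3$. If $\delta=\Delta$, all values of $z$ are multiples of $\delta$. Then $z\ge0$ on $R$ and $z(R)>0$, which is again a contradiction.

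So every search finds a sink without exchanges. The phase with $\delta=\Delta$ ends with no source or no sink. By integrality and $z(V)=0$, it ends with $z=0$. The equality case of (5.1) then forces $\psi(u,v)=\delta$ for all $u<v$. ■

**Lemma 5.2:** *Suppose that $\delta\le\Delta/2$ and that the preceding phase ended in a saturated state. Under the Rule, the phase makes $\Omega(n^5)$ double-exchanges and ends in a saturated state.*

*Proof.* The phase starts with $\psi(u,v)=\delta$ for $u<v$ and $z(j)=\delta(n+1-2j)$. So the sources lie below $\nu$ and the sinks lie above $\nu$. Each source holds an even multiple of $\delta$.

Write $\psi_j=\psi(j,j+1)$, and let $s$ be the largest remaining source. We show inductively that the following hold at the start of each search:

- $\psi(u,v)=\delta$ whenever $v\ge u+2$;
- $\psi_j\in\{\delta/2,\delta\}$ for light edges;
- $\psi_j=\delta$ for heavy edges with $j<\nu$;
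- $\psi_j\in\{0,\delta\}$ for $j\ge\nu$.

We also show that $\psi_j=\delta$ for all $j<\nu$ after every second augmentation.

*The shape of a search.* At the start, $R=V_s$. When $R=V_j$, the only active pair that can have $\sigma>0$ is $(j,j+1)$, for which $\sigma=w_j$. So $R$ remains an initial segment, and it grows only when edge $j$ opens. The only simple open path from a source to the smallest sink $t$ is $s,s+1,\dots,t$.

*The start of a stint.* At the start of a search, $x(V_j)=z(V_j)+\partial\psi(V_j)\ge0$. By (2.2),
$$x(V_j)=x_0(V_j)-w_j\Pr(j+1\prec j).$$
Hence the orderings other than $L_0$ have total probability at most $n^3\Delta/(4W)\le1/12$. By affine independence, $L_0$ occurs under a single index.

A stint that starts on $L_0$ with $R=V_j$ first exchanges on edge $j$, with $\alpha=\delta$. This opens the edge. The stint continues with coefficient $\delta/w_j$, and the rest of the weight of $L_0$ passes to the new index. So a search has at most $n$ stints, and the coefficient of $L_0$ stays above $1/2$. Every stint therefore starts on $L_0$.

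*The amounts exchanged.* The coefficient of the index in a stint is always at least $\delta/(2W)$. Thus an exchange on a heavy edge has $\alpha=\delta$, takes $\psi_j$ from $\delta$ to 0, and leaves the coefficient equal to $\delta/(2W)$.

An exchange on a light edge $j$ has $\alpha=\delta$ if it is the first exchange of its stint. Otherwise the same stint has opened the heavy edge $j-1$, and $\alpha=\delta/2$.

*Two consecutive searches.* Pair the searches of the phase in order. The two searches of a pair have the same $s$, because each source starts with an even multiple of $\delta$. Suppose that $\psi_j=\delta$ for all $j<\nu$ before a pair.

In the first search, consider a light edge $j>s$. When a stint opens edge $j-1$, the vertex $j$ still precedes $j+1$ in its ordering, since both have so far been outside $R$. The stint must interchange them before it ends. This lowers $\psi_j$ only to $\delta/2$, so the stint ends with $R=V_j$.

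At that point its ordering has no active pair, so all of $V\setminus V_j$ precedes all of $V_j$. Since it started from $L_0$, **the stint has made at least $j(n-j)$ double-exchanges.**

The next stint lowers $\psi_j$ to $-\delta/2$. Edge $s$ and the heavy edges of the path are at 0 when the search ends. After the augmentation, the light edges $j>s$ carry $\delta/2$, and all other edges $j<\nu$ carry $\delta$.

In the second search, the amount $\delta/2$ suffices to open each light edge $j>s$. A single stint therefore lowers $\psi_j$ to exactly 0 for $s\le j<\nu$, and the augmentation restores these values to $\delta$. This completes the induction.

The last augmentation of the phase runs from 1 to $n$. So the phase ends with $z=0$ and $\psi_j=\delta$ for every $j$, which is a saturated state.

*Counting.* Each source $s\le n/8$ accounts for at least $n/4$ pairs of searches. In the first search of such a pair, each of the $\Omega(n)$ light edges with $n/4\le j<\nu$ ends a different stint. Each of these stints makes at least $j(n-j)\ge n^2/8$ double-exchanges. The total is $\Omega(n^5)$. ■

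**Theorem 5.3:** *For every sufficiently large odd $n$ and every power of two $\Delta\ge1$, there are a feasible integer instance with $U=\Theta(n^3\Delta)$ and a starting ordering with the following property. Under the Rule, the scaling algorithm for minimum cost submodular flow makes $\Theta(n^5\log(nU))$ double-exchanges, for every choice of active pairs within a stint and every choice of reductions. Without caching, it makes $\Theta(n^5\log(nU))$ evaluations.*

*Proof.* By Lemmas 5.1 and 5.2, every phase with $\delta\le\Delta/2$ makes $\Omega(n^5)$ double-exchanges. There are at least $\lfloor\log_2(n^2\Delta)\rfloor$ such phases. Since $U\le14n^3\Delta$, this number is $\Omega(\log(nU))$. Each double-exchange evaluates $f$, even when it finds $\sigma=0$. The upper bound is that of [6]. ■

The Rule is needed for this example: returning to $L_0$ after every exchange would finish each search in $O(n)$ exchanges. Theorem 5.3 shows that a better bound for the scaling algorithm must restrict the choices that [6] leaves free. It makes no claim about the strongly polynomial variant.
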